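\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{geometry}
\usepackage{framed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\conv}[1]{\mathrm{conv}(#1)}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\GL}{\mathrm{GL}_2(\mathbb{Z})}
\newcommand{\F}{\mathcal{F}}

\title{\LARGE \bf A short unified proof of the oligo-vertex property for $2\times 2$ binary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the convex hull of the states that a planar switched linear system can reach in $k$ steps.
Wu and He proved that for a pair of binary matrices this polygon has polynomially many extreme points, by reducing the problem to five pairs and analyzing them in turn.
We give one short, self-contained argument that covers all pairs.
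It shows that every set of $2\times2$ binary matrices produces $O(k^4)$ extreme points, uniformly in the initial vector.
With one more lemma, the same bound follows for every finite set of $2\times 2$ integer matrices with determinants in $\{0,\pm1\}$.
\end{abstract}

\section{Introduction} \label{sec:intro}
A gearbox, a chemical process, or a population of bacteria under drug treatment follows different laws in different operating modes, and one often wants the best order in which to use the modes.
A basic model for this question is the switched linear system
\begin{equation} \label{eq:system}
x(k+1)=T_kx(k), \qquad T_k\in\Sigma, \qquad x(0)=a,
\end{equation}
where $\Sigma$ is a finite set of square matrices. In this paper the matrices are $2\times2$ and $a\in\Re^2$.
Wu and He~\cite{WH} studied the following problem (P).
\begin{framed}
\noindent For a horizon $K$ and a convex function $f$, choose $T_0,\ldots,T_{K-1}$ in~\eqref{eq:system} so that $f(x(K))$ is as large as possible.
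\end{framed}

\noindent Let $P_k(\Sigma,a)$ be the convex hull of the states reachable at period $k$.
Since $f$ attains its maximum at an extreme point, (P) can be solved by carrying only the extreme points from each period to the next.
The cost of doing so depends on the number $N_k(\Sigma,a)$ of extreme points of $P_k(\Sigma,a)$. Put $N_k(\Sigma)=\sup_a N_k(\Sigma,a)$.

\begin{definition}[\cite{WH}]
The set $\Sigma$ has \textbf{the oligo-vertex property} if $N_k(\Sigma)=O(k^d)$ for some constant $d$.
\end{definition}

\noindent The main theorem of Wu and He~\cite[Theorem~2]{WH} is that every pair of $2\times2$ binary matrices, that is, matrices with entries in $\{0,1\}$, has this property.
Their proof reduces the 120 pairs to five and treats these one at a time, the largest of the resulting bounds being $O(k^4)$.
They note that they have no argument covering all pairs at once.

\subsection*{Our contributions}
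\begin{enumerate}
\item We supply such an argument. It rests on three observations of a few lines each about two shear matrices (Lemmas~\ref{lem:state}--\ref{lem:normal}). It never asks which binary matrices belong to $\Sigma$, and so it gives $N_k(\Sigma)=O(k^4)$ for every set of them, not only for pairs (Theorem~\ref{thm:binary}).
\item We show that the argument also applies to every finite set of $2\times2$ integer matrices with determinants in $\{0,\pm1\}$ (Theorem~\ref{thm:unimodular}). This partly answers the question in~\cite{WH} on matrices with rational entries.
\end{enumerate}

Section~\ref{sec:review} describes earlier work and what we take from it.
Section~\ref{sec:count} proves a counting bound, from which Section~\ref{sec:binary} deduces the theorem on binary matrices; these two sections contain the whole proof.
Section~\ref{sec:further} collects further results, and Section~\ref{sec:conclusion} lists open problems.

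\section{Related Work} \label{sec:review}
The proof in~\cite{WH} is the only earlier one that we know.
We use none of its lemmas, but several of its ideas reappear here.
Wu and He sort extreme points by the quadrant of an exposing vector, and they observe that a singular matrix contributes only two extreme points per period~\cite[Proposition~5]{WH}.
They also show, for particular pairs, that few reachable states have coordinates of opposite signs~\cite[Lemma~5 and Section~5.3]{WH}; our Lemma~\ref{lem:state} is that observation.
The maximizer of $x_1+x_2$ is the pivot of their analysis of one pair~\cite[Lemma~2]{WH}.
What is new here is to take this maximizer over the \emph{intersection of two polygons}, possibly from different periods (Lemma~\ref{lem:fork}), and to compare two continuations of a trajectory that are both already known to be feasible (Lemma~\ref{lem:normal}).
Neither step requires constructing a better switching sequence from $\Sigma$, which is why the case analysis disappears.

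Extremal products of $2\times2$ matrices are known to have low complexity in other settings.
Bochi and Rams~\cite{BR}, drawing on Bousch and Mairesse~\cite{BM}, obtain zero entropy under domination and a non-overlapping condition on cones.
Lemma~\ref{lem:fork} also exploits two non-overlapping cones.
Its count of paths by their branching points is in the spirit of the special factors used in combinatorics on words~\cite{Cas}.
The rewriting in Section~\ref{sec:unimodular} is a variant of the canonical-word technique for decision problems in $\GL$~\cite{CK,PS,COSW}.

\section{Counting Extreme Points} \label{sec:count}
\subsection{Notations}
Points are column vectors, linear functions are row vectors, and inequalities between vectors are entrywise. Let
\[
U=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad
L=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad
J=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
For a point $y$ and a row vector $c$ we have
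\[
Uy=(y_1+y_2,\,y_2)^\top,\quad Ly=(y_1,\,y_1+y_2)^\top,\quad
cU=(c_1,\,c_1+c_2),\quad cL=(c_1+c_2,\,c_2).
\]
A \emph{word} is a finite, possibly empty, string of letters $U$ and $L$; it also stands for the product of its letters.
A \emph{splitting} $W=SR$ cuts a word into a left part $S$ and a right part $R$, either of which may be empty.
A vector is \emph{mixed} if one entry is positive and the other is negative.
Multiplication by a word keeps unmixed vectors unmixed, positive vectors positive, and negative vectors negative.

We say that $c$ \emph{exposes} $y$ in a set $F$ if $y$ is the unique maximizer of $cx$ over $x\in F$.
The vectors exposing a given extreme point of a polytope form a nonempty open set.
Directly from the definition, if $S$ is invertible, $y\in F$ and $SF\subseteq P$, then
\begin{equation} \label{eq:pullback}
c \text{ exposes } Sy \text{ in } P \quad\Longrightarrow\quad cS \text{ exposes } y \text{ in } F.
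\end{equation}

\subsection{The Counting Bound}
Fix a polytope $P\subseteq\Re^2$, a finite set $Z\subseteq\Re^2$, a finite family $\F$ of subsets of $\Re^2$, and an integer $n\ge0$.
In the application, $P$ is the last polygon, $Z$ holds the starting points, and $\F$ holds the polygons met along the way.

\begin{proposition} \label{prop:count}
At most $15(n+1)^2(|Z|+|\F|^2)$ extreme points of $P$ can be written as $Wz$, where $z\in Z$ and $W$ is a word of length at most $n$ such that
\begin{equation} \label{eq:star}
\text{for every splitting $W=SR$, some $F\in\F$ satisfies $Rz\in F$ and $SF\subseteq P$.}
\end{equation}
\end{proposition}

\noindent If $c$ exposes $Wz$, then each splitting gives a state $Rz$ and a row vector $cS$.
The three lemmas below deal with a mixed state, with an unmixed row vector, and with the remaining situation.

\begin{lemma} \label{lem:state}
For each point $z$ and each length, at most one word $R$ of that length makes $Rz$ mixed.
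\end{lemma}
\begin{proof}
If $Rz$ is mixed, then so are all states before it.
For any $y$, the points $Uy$ and $Ly$ are not both mixed, because $(y_1+y_2)y_2+y_1(y_1+y_2)=(y_1+y_2)^2\ge0$.
Hence every letter of $R$ is forced.
\end{proof}

Define a directed graph $\Gamma^+(\F)$ on $\Re^2$ as follows. For $M\in\{U,L\}$, there is an $M$-arc from $y$ to $My$ if, for some $c>0$, the vector $cM$ exposes $y$ in some member of $\F$.
Define $\Gamma^-(\F)$ in the same way with $c<0$.
A \emph{fork} is a point with both an outgoing $U$-arc and an outgoing $L$-arc.

\begin{lemma} \label{lem:fork}
Each of the two graphs has at most $|\F|^2$ forks, and at most $(n+1)(|Z|+|\F|^2)$ points that can be reached from $Z$ within $n$ steps.
\end{lemma}
\begin{proof}
Let $y$ be a fork of $\Gamma^+(\F)$, say $cU$ exposes $y$ in $F$ and $c'L$ exposes $y$ in $F'$, with $c,c'>0$.
Both $cU$ and $c'L$ are positive. The second entry of $cU$ exceeds its first, and the first entry of $c'L$ exceeds its second.
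Some convex combination of them is therefore a positive multiple of $(1,1)$, so $(1,1)$ exposes $y$ in $F\cap F'$.
Thus the pair $(F,F')$ determines $y$.
For $\Gamma^-(\F)$ the same holds with $(-1,-1)$.

Let $D_j$ be the set of points at distance exactly $j$ from $Z$.
Then $|D_{j+1}|$ is at most $|D_j|$ plus the number of forks in $D_j$.
The sets $D_j$ are disjoint, so $|D_j|\le|Z|+|\F|^2$ for all $j$.
\end{proof}

\begin{lemma} \label{lem:normal}
Let $y$ be unmixed. For each length, at most two points have the form $Sy$, where $S$ is a word of that length and $Sy$ is exposed in $P$ by some $c$ with $cS$ mixed.
\end{lemma}
\begin{proof}
After negating $y$, $P$ and $c$ if necessary, assume $y\ge0$.
We show that at most one such point has $cS$ of sign pattern $(+,-)$; exchanging the coordinates, and with them $U$ and $L$, gives the same for $(-,+)$.

Suppose that $Sy\ne S'y$ are two such points, named so that $S=CLD$ and $S'=CUD'$ for some words $C,D,D'$.
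Let $c$ expose $Sy$ with $cS=(p,-q)$ and $p,q>0$.
We have
\[
(p,-q)U^{-1}=(p,\,-q-p),\qquad (p,-q)L^{-1}=(p+q,\,-q).
\]
Removing the letters of $D$ one at a time thus gives $cCL=(p',-q')$ with $p'\ge p$ and $q'>0$.
Then $cC=(p'+q',-q')$, and
\[
cS'=(p'+q',\,p')D'\ge(p,p)\ge cS .
\]
Hence $cS'y\ge cSy$. Since $S'y\in P$, this contradicts the choice of $c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Let $Y$ consist of the mixed points $Rz$ with $z\in Z$ and $R$ of length at most $n$, together with the points reachable from $Z$ within $n$ steps in $\Gamma^+(\F)$ or in $\Gamma^-(\F)$.
Then $Z\subseteq Y$, and $|Y|\le3(n+1)(|Z|+|\F|^2)$ by Lemmas~\ref{lem:state} and~\ref{lem:fork}.

Let $v=Wz$ be an extreme point as in the proposition, with $v\notin Y$.
Choose $c$ exposing $v$ such that $cS$ has no zero entry for any left part $S$ of $W$; this excludes only finitely many lines from an open set.
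Take the splitting $W=SR$ with $R$ shortest such that $y=Rz\notin Y$.
Then $y\in UY\cup LY$, and $y$ is unmixed by the definition of $Y$.

If $cS$ were positive, then $cS'$ would be positive for every longer left part $S'$ of $W$.
By~\eqref{eq:pullback} and~\eqref{eq:star}, every step from $z$ to $y$ would then be an arc of $\Gamma^+(\F)$, contrary to $y\notin Y$.
In the same way $cS$ is not negative, so it is mixed.
By Lemma~\ref{lem:normal}, each $y$ accounts for at most $2(n+1)$ points $v=Sy$.
The total count is at most $|Y|+2|Y|\cdot2(n+1)\le5(n+1)|Y|$.
\end{proof}

\section{The $2\times2$ Binary Matrices} \label{sec:binary}
The theorem of Wu and He is the case $|\Sigma|=2$ of the following statement.

\begin{theorem} \label{thm:binary}
Every set $\Sigma$ of $2\times2$ binary matrices has the oligo-vertex property, with $N_k(\Sigma)=O(k^4)$.
\end{theorem}

\noindent Fix $a$ and $k$, and write $P_j=P_j(\Sigma,a)$, so that $AP_j\subseteq P_{j+1}$ for $A\in\Sigma$.
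If $A$ is singular, then $AP_j$ is a segment, possibly a single point.
Let $Z_0$ consist of $a$ and the endpoints of these segments for $j<k$. Then $|Z_0|\le1+2k|\Sigma|$.
The next lemma holds for any finite set of real $2\times2$ matrices.

\begin{lemma} \label{lem:singular}
Every extreme point of $P_k$ equals $T_{k-1}\cdots T_t\,z$ for some $0\le t\le k$, some $z\in Z_0\cap P_t$, and invertible $T_t,\ldots,T_{k-1}\in\Sigma$.
\end{lemma}
\begin{proof}
The extreme point is the state $x(k)$ of some trajectory.
If no factor is singular, take $t=0$ and $z=a$.
Otherwise let $T_{t-1}$ be the last singular factor and let $z=x(t)$.
The segment $T_{t-1}P_{t-1}$ contains $z$ and is mapped injectively into $P_k$ by $T_{k-1}\cdots T_t$, so $z$ is one of its endpoints.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Write an extreme point $v$ of $P_k$ as in Lemma~\ref{lem:singular}.
For $t\le j\le k$, let $H_j\in\{I,J\}$ have the same determinant as $T_{k-1}\cdots T_j$; in particular $H_k=I$.
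Then $M_j=H_{j+1}T_jH_j$ is a binary matrix of determinant one, so it is $I$, $U$ or $L$.
Since $H_j^2=I$,
\begin{align*}
M_{j-1}\cdots M_t\,(H_tz)&=H_jT_{j-1}\cdots T_t\,z\in H_jP_j,\\
M_{k-1}\cdots M_j\,(H_jP_j)&=T_{k-1}\cdots T_j\,P_j\subseteq P_k .
\end{align*}
Deleting the identity factors from $M_{k-1}\cdots M_t$ therefore leaves a word $W$ with $v=W(H_tz)$ that meets the conditions of Proposition~\ref{prop:count} for
\[
P=P_k,\qquad Z=Z_0\cup JZ_0,\qquad \F=\{P_j,\,JP_j\mid 0\le j\le k\},\qquad n=k.
\]
Both $|Z|$ and $|\F|$ are $O(k)$ with constants independent of $a$. Hence $N_k(\Sigma)=O(k^4)$.
\end{proof}

\section{Further Results} \label{sec:further}
\subsection{Smaller Exponents}
Besides $O(k^4)$ for $\{J,U\}$, Wu and He obtain $N_k(\Sigma)=O(k^2)$ for $\{U,L\}$, $\{UJ,LJ\}$ and $\{U,UJ\}$, and $N_k(\Sigma)=O(k)$ for $\{J,UJ\}$.
Their theorem does not need these refinements, but they are quick to recover.
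Part (ii) below is a version of their argument for a shear~\cite[Section~5.2]{WH}.
We do not pursue their separate estimates for unmixed initial vectors.

\begin{proposition}
(i) If $\Sigma\subseteq\{U,L,UJ,LJ\}$, then $N_k(\Sigma)=O(k^2)$. (ii) $N_k(\{J,UJ\})\le2k+1$.
\end{proposition}
\begin{proof}
(i) In the proof of Theorem~\ref{thm:binary} we now have $t=0$ and $Z=\{a,Ja\}$, and no $M_j$ is the identity.
So the set $F$ in~\eqref{eq:star} is $P_j$ or $JP_j$ when $R$ has length $j$.
Let $Y_j$ consist of the mixed points $Rz$ with $z\in Z$ and $R$ of length $j$, together with the ends of the $j$-step walks from $Z$ whose step at each period $i$ is an arc of $\Gamma^\pm(\{P_i,JP_i\})$, with one sign throughout.
Each of these graphs has at most four forks, so $|Y_j|\le2+2(2+4j)$.
For an extreme point outside $Y_k$, argue as in Proposition~\ref{prop:count} at the first $j$ for which the state $Rz$ is outside $Y_j$.
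The length of $S$ is now known to be $k-j$, so Lemma~\ref{lem:normal} gives $N_k(\Sigma,a)\le|Y_k|+4\sum_{j<k}|Y_j|=O(k^2)$.

(ii) Here $P_{k+1}=\conv{F\cup UF}$ with $F=JP_k$.
Suppose that an extreme point $y$ of $F$ yields two distinct extreme points $y$ and $Uy$ of $P_{k+1}$, exposed by $c$ and $c'$.
Since $Uy-y=(y_2,0)^\top$, we have $c_1y_2<0<c'_1y_2$.
Thus $c$ and $c'U$ both expose $y$ in $F$ and have first entries of opposite signs, so some vector $(0,\lambda)$ exposes $y$ in $F$.
At most two points $y$ have this property, and therefore $N_{k+1}(\Sigma,a)\le N_k(\Sigma,a)+2$.
\end{proof}

\subsection{Unimodular Matrices} \label{sec:unimodular}
Let $\GL$ be the group of $2\times2$ integer matrices with determinant $\pm1$.

\begin{theorem} \label{thm:unimodular}
If $\Sigma$ is a finite set of real $2\times2$ matrices, each singular or in $\GL$, then $N_k(\Sigma)=O(k^4)$.
\end{theorem}

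\noindent Let $G$ be the group of the eight signed permutation matrices. It contains $J$, $\Delta=\mathrm{diag}(1,-1)$ and $Q=J\Delta$.
Since $L=JUJ$ and $U^{-1}=\Delta U\Delta$, row reduction by the Euclidean algorithm writes every element of $\GL$ as a product of matrices from $G\cup\{U\}$.

\begin{lemma} \label{lem:rewrite}
Let $B_1,\ldots,B_r\in G\cup\{U\}$ and $\Pi_i=B_i\cdots B_1$, with $\Pi_0=I$.
Then $\Pi_r=gWh$ for some $g,h\in G$ and some word $W$ of length at most $r$ such that every right part $R$ of $W$ satisfies $Rh\in G\Pi_i$ for some $0\le i\le r$.
\end{lemma}
\begin{proof}
The last condition is automatic when $R$ is empty or all of $W$.
We use induction on $r$, the case $r=0$ being trivial. Let $\Pi_{r-1}=gWh$.
If $B_r\in G$, absorb it into $g$.
Otherwise $\Pi_r=gMWh$, where $M=g^{-1}Ug\in\{U,L,U^{-1},L^{-1}\}$.
If $M$ is a letter, the new word is $MW$.
If $M$ is an inverse letter and $W$ is empty, then $M=\Delta M^{-1}\Delta$ gives a word of length one.
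If $M$ is an inverse letter and $W$ is nonempty, then $M$ either cancels the leftmost letter of $W$ or changes it through
\[
U^{-1}L=QU,\qquad L^{-1}U=Q^{-1}L,
\]
where $Q^{\pm1}$ is absorbed into $g$.
Whenever the new word has a nonempty proper right part, that part is a right part of $W$ and $h$ is unchanged, so the induction hypothesis applies to it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unimodular}]
Fix a factorization of each invertible member of $\Sigma$ into at most $b$ matrices from $G\cup\{U\}$.
Let $\mathcal H$ be the finite set of matrices $gB$, where $g\in G$ and $B$ is $I$ or the product of a right part of one of these factorizations.

Write an extreme point $v$ of $P_k$ as in Lemma~\ref{lem:singular}.
Applying Lemma~\ref{lem:rewrite} to the concatenated factorizations gives $T_{k-1}\cdots T_t=gWh$, with $W$ of length at most $bk$.
For each splitting $W=SR$ it also gives $H\in\mathcal H$ and $t\le j\le k$ with $Rh=HT_{j-1}\cdots T_t$, and hence $gSH=T_{k-1}\cdots T_j$.
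Consequently $R(hz)\in HP_j$ and $S(HP_j)\subseteq g^{-1}P_k$.
So $g^{-1}v=W(hz)$ is counted by Proposition~\ref{prop:count} with
\[
P=g^{-1}P_k,\qquad Z=GZ_0,\qquad \F=\{HP_j\mid H\in\mathcal H,\ 0\le j\le k\},\qquad n=bk.
\]
Summing over the eight choices of $g$ gives $O(k^4)$, with a constant depending only on $\Sigma$.
\end{proof}

\section{Open Problems and Conclusions} \label{sec:conclusion}
The oligo-vertex property of $2\times2$ binary matrices comes from the two shears $U$ and $L$, whichever matrices are chosen.
The same reason covers all finite subsets of $\GL$, so the algorithm of~\cite{WH} solves (P) in time polynomial in $K$ for each such set.
We leave three questions, of which the first two were raised in~\cite{WH}.
\begin{enumerate}
\item Does the property extend to all finite sets of rational, or real, $2\times2$ matrices? Our reduction to words in $U$ and $L$ needs the invertible matrices to be unimodular.
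\item Can the bound for binary pairs be lowered to $O(k)$?
\item What is the smallest exponent for which Theorem~\ref{thm:unimodular} holds?
\end{enumerate}

\end{document}
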